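# Quantum Queries versus Matrix-Vector Products in Large-scale Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum speedup of Clayton et al. for the linear-quadratic regulator (LQR) is measured against dense classical solvers, with the condition number suppressed. We determine the advantage available against matrix-free methods, charging one query for either a whole matrix-vector product or one use of a block-encoding. Consider plants with $\|A\|,\|B\|\le1$, identity weights, and Hurwitz $A$ with stability radius at least $1/\kappa$. Computing one optimal control action to small constant error takes $\widetilde\Theta(\kappa^2)$ classical products in the worst case. If $A$ is dissipative at rate $1/\kappa$, it takes $\widetilde\Theta(\kappa^{3/2})$. The same bounds hold for sampling a coordinate of the gradient of the optimal cost, under a normalization promise and to total variation error $c/\log\kappa$. For this sampling task, $\widetilde\Theta(\kappa)$ quantum queries are necessary and sufficient. Thus a quadratic query advantage survives when classical vector arithmetic is free, and the exponent cannot be improved. The hard plants have a dense input matrix and many inputs, and many inputs are necessary.

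## 1 Introduction

Large control problems are often too big for matrix factorization. They are solved by matrix-free methods, which access the plant only by multiplying vectors by its matrices and their transposes. Krylov methods and backpropagation through a simulator both work this way.

Clayton, Leng, Yang, Qiao, Lin and Wu [1] gave a quantum policy gradient algorithm for LQR, built on a quantum solver for the Lyapunov equation. Their bound $\widetilde O(n\varepsilon^{-1.5})$ suppresses the condition number, and they compare it with $O(n^3)$ classical methods. Any such speedup has two possible sources. A quantum computer may apply a matrix faster, or it may need to apply the matrix *fewer times*. For a linear system with condition number $\kappa$, the second source is absent, since both kinds of computer need $\widetilde\Theta(\kappa)$ applications [2, 3].

We show that the second source is present in LQR, and we determine its size. The starting point is a detail of [1]. Their Lyapunov solver queries the running cost only once, whereas a classical quadrature applies it at every time step. We construct a plant in which optimizing over one group of inputs creates an effective running cost that is expensive to apply. No classical algorithm can avoid paying for it throughout the horizon.

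**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the conjugate transpose. The letters $c,C$ denote positive absolute constants. From here on, tildes suppress only logarithms of $\kappa$, $m$ and $1/\varepsilon$. We assume $\kappa\ge2$ and $\varepsilon\le1/20$.

### 1.1 Problem Formulation

For $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, consider
$$\min_u\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0 .$$
The optimal cost is $x_0^\top P^*x_0$, where $P^*$ is the positive definite solution of $A^\top P+PA-PBB^\top P+I=0$. The optimal gain is $K^*=B^\top P^*$. For Hurwitz $A$, the zero policy has cost matrix $P_0$, defined by $A^\top P_0+P_0A+I=0$.

**Definition 1.** Among plants of any dimensions with $\|A\|,\|B\|\le1$ and $A$ Hurwitz, define three classes:

- $\mathsf{Hur}(\kappa)$: $\|(s-A)^{-1}\|\le\kappa$ whenever $\operatorname{Re}s\ge0$. Equivalently, the complex stability radius is at least $1/\kappa$.
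- $\mathsf{Lya}(\kappa)$: $\|P_0\|\le\kappa/2$.
- $\mathsf{Dis}(\kappa)$: $A+A^\top\preceq-(2/\kappa)I$.

The number $\|P_0\|$ is the Lyapunov condition number used in [1], evaluated at the zero policy. We have $\mathsf{Dis}(\kappa)\subset\mathsf{Lya}(\kappa)\subset\mathsf{Hur}(\kappa)$. The first inclusion follows from $\|e^{At}\|\le e^{-t/\kappa}$, and the second from (2) below with $B=0$.

**Assumption 1 (Access).** A classical query returns the exact product of $A$, $A^\top$, $B$ or $B^\top$ with any vector. Classical algorithms may be adaptive and randomized. A quantum query applies an exact, normalization-one block-encoding of $A$ or $B$, possibly inverted or controlled. All other computation is free, and we count queries in the worst case.

**Problem 1 (Optimal action).** Given a unit vector $x_0$, output $\hat u$ such that $\|\hat u+K^*x_0\|\le\varepsilon$ with probability at least $2/3$.

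**Problem 2 (Gradient sampling).** We are given a matrix $V$ with orthonormal columns, a unit vector $\xi$, and a number $p$. Put $y=V^\top P^*V\xi$. Under the promise that $\|V^\top P^*V\|\le p$ and $\|y\|\ge p/3$, output an index whose law is within total variation distance $\varepsilon$ of $(y_i^2/\|y\|^2)_i$.

The vector $2y$ is the gradient of the optimal cost with respect to the coordinates $\xi$ of the initial state $V\xi$. Problem 2 asks both kinds of computer for the same short classical output.

### 1.2 Main Contributions

| Plants | Classical, Problems 1 and 2 | Quantum, Problem 2 |
|---|---|---|
| $\mathsf{Hur}(\kappa)$ | $\widetilde\Theta(\kappa^2)$ | $\widetilde\Theta(\kappa)$ |
| $\mathsf{Dis}(\kappa)$ | $\widetilde\Theta(\kappa^{3/2})$ | $\widetilde\Theta(\kappa)$ |
| $\mathsf{Lya}(\kappa)$, with $A$ given explicitly | $\widetilde\Theta(\kappa^{3/2})$ | $\widetilde\Theta(\kappa)$ |
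| $\mathsf{Hur}(\kappa)$, with $m$ inputs | $\widetilde O(m\kappa)$ | $\widetilde\Theta(\kappa)$ |

*Table 1: Worst-case query complexity (Theorems 2, 3, 7 and 8). The error is a small constant for Problem 1 and $c/\log\kappa$ for Problem 2.*

The main results are the classical lower bounds and the separation they imply. They hold even when $A$ is given explicitly, so free shifted solves or Lyapunov solves with $A$ do not help. The hard plants have $m=O(\kappa^2)$ and can be padded to any larger state dimension. They therefore occur in the regime $m\ll n$.

The table shows how far the advantage in [1] can be extended in this model. For evaluating $P_0$, or for control with a bounded number of inputs, classical algorithms already match the quantum query count up to logarithms. With many inputs there is a polynomial gap. Its exponent is $3/2$ for dissipative plants and $2$ for general Hurwitz plants.

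## 2 Related Work

**Quantum algorithms for linear control.** Besides [1], quantum Riccati solvers include those of Krovi [4], Wang, Wang, Li, Liu and Ji [5], and Dalzell and Su [6]. The paper [5] also proves quantum query lower bounds. BQP-completeness results appear in [5, 7]. They do not bound the number of classical products, each of which may take exponential time in that setting. Our quantum algorithm is assembled from known tools, chiefly singular value transformation [8] and Dalzell's use of the kernel of an augmented matrix [9]. We include it to have a bound under exactly our hypotheses.

**Matrix-vector lower bounds.** The closest work is by Dereziński, Epperly and Meyer [2]. They prove an $\Omega(\kappa\log(1/\varepsilon))$ bound for one linear system and remark on its agreement with the quantum bound. Our results show that this agreement fails for LQR. Conditioning a random matrix on adaptive queries is the method of [2, 10, 11]. Lower bounds that multiply a rank by an iteration count are known for principal components [10] and low-rank approximation [12]. We know of no published superlinear lower bound in $\kappa$ for LQR in this model. Quantum matrix-vector queries [13] are a different oracle from block-encodings.

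**Ingredients.** Our random matrix is adapted from scattering models of chaotic cavities, where averages are computed by analyticity [14]. Our delay lines are the classical Takenaka–Malmquist cascades. Bounding a sampler through a score that true samples attain is familiar from Fourier sampling [15].

## 3 Preliminaries

### 3.1 Block-encodings

An $(\alpha,\delta)$-block-encoding of $X$ is a unitary with a designated block $X'$ such that $\|X-\alpha X'\|\le\delta$. Sums and concatenations of a constant number of block-encoded matrices have constant overhead. We also use the following facts [8, Lemma 29, Theorems 31 and 41]. Suppose that $X$ has an $(O(1),0)$-block-encoding.

- If all nonzero singular values of $X$ are at least $1/\kappa$, then $O(\kappa\log(1/\delta))$ uses give an $(O(1),\delta)$-block-encoding of the projector onto $\ker X$.
- If $\|X^{-1}\|=O(1)$, then $O(\log(1/\delta))$ uses give an $(O(1),\delta)$-block-encoding of $X^{-1}$.

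### 3.2 LQR as a Banded Linear System

Let $S$ be the lower shift on $\mathbb R^T$, where $T=\infty$ means $\ell^2$. Let $Jx=e_0\otimes x$, and define
$$\mathcal A(A)=4(I+S)\otimes I-(I-S)\otimes A,\qquad \mathcal B=(I-S)\otimes B,$$
$$L=[\,\mathcal A(A),\,-\mathcal B\,],\qquad M=LL^\top,\qquad P^{(T)}=8J^\top M^{-1}J .$$

**Lemma 1.** On $\mathsf{Hur}(\kappa)$ we have $\kappa^{-2}I\preceq M\preceq104I$ and $P^{(\infty)}=P^*\succeq I/13$. For $\delta\le1$ and $T\ge C\kappa\log(\kappa/\delta)$, we have $\|P^{(T)}-P^*\|\le\delta$.

*Proof.* The Laguerre functions, with Laplace transforms $\sqrt8(s-4)^j/(s+4)^{j+1}$, form an orthonormal basis of $L^2(0,\infty)$. Put $z=(s-4)/(s+4)$. A function with coefficients $(x_j)$ has transform $(1-z)\sum_jx_jz^j/\sqrt8$. The lower triangular Toeplitz operators $\mathcal A(A)$ and $\mathcal B$ have symbols $(1-z)(s-A)$ and $(1-z)B$.

The dynamics $(s-A)\hat x-B\hat u=x_0$ therefore say that $L$ maps the coefficients of $(x,u)$ to $\sqrt8Jx_0$. The cost is the squared norm of these coefficients, so its minimum is $x_0^\top P^{(\infty)}x_0$.

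For every $T$, the inverse $\mathcal A(A)^{-1}$ has symbol $\frac18\big(I+(4+A)(s-A)^{-1}\big)$. A Toeplitz operator is bounded by the supremum of its symbol. Hence
$$\|\mathcal A(A)^{-1}\|\le\kappa\quad\text{if }\|A\|\le2\text{ and }\sup_{\operatorname{Re}s\ge0}\|(s-A)^{-1}\|\le\kappa.\tag{1}$$
For $\|A\|,\|B\|\le1$ we also have $\|\mathcal A(A)\|\le10$ and $\|\mathcal B\|\le2$. This proves the bounds on $M$ and $P^*$.

The finite matrix $M$ is a leading principal block of the infinite one, which is block tridiagonal. Thus $J^\top\pi(M)J$ is the same for both whenever $\pi$ is a polynomial of degree less than $T$. Chebyshev approximation gives a polynomial of degree $O(\kappa\log(\kappa/\delta))$ within $\delta/16$ of $1/x$ on $[\kappa^{-2},104]$. ∎

## 4 Classical and Quantum Algorithms

### 4.1 Matrix-Free Algorithms

**Theorem 2.** For a unit vector $x$, a deterministic algorithm computes $P^*x$ to error $\varepsilon$ with the following numbers of products:

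1. $O(\kappa^2\log^2(\kappa/\varepsilon))$ on $\mathsf{Hur}(\kappa)$.
2. $O(\kappa^{3/2}\log^3(\kappa/\varepsilon))$ on $\mathsf{Dis}(\kappa)$, and on $\mathsf{Lya}(\kappa)$ if $A$ is given explicitly.
3. $O(m\kappa\log^2(m\kappa/\varepsilon))$ on $\mathsf{Hur}(\kappa)$ with $m$ inputs. This budget also gives all of $K^*$ to Frobenius error $\varepsilon$.

The same bounds hold for Problems 1 and 2.

*Proof.* (1) Apply the polynomial from Lemma 1 to $Jx$. Its degree is less than $T=O(\kappa\log(\kappa/\varepsilon))$, and each multiplication by $M$ costs $O(T)$ products.

(2) We precondition with a damping feedback. Take $W=I$ on $\mathsf{Dis}(\kappa)$, and $W=2P_0/\kappa$ in the other case. Then $W$ is known, $0\preceq W\preceq I$, and $A^\top W+WA\preceq-(2/\kappa)I$. Put $F=B^\top W$ and $A_1=A-BF$. If $(s-A_1)v=w$ with $\operatorname{Re}s\ge0$, then
$$\|v\|^2/\kappa+\|Fv\|^2\le\operatorname{Re}(v^\dagger Ww).\tag{2}$$
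It follows that $\|(s-A_1)^{-1}\|\le\kappa$. For $w=Bu$, the right side is at most $\|Fv\|\|u\|$, which gives $\|(s-A_1)^{-1}B\|\le\sqrt\kappa/2$.

Consequently $\mathcal G=\mathcal A(A_1)^{-1}\mathcal B$ has norm at most $\sqrt\kappa/2$. Letting $F$ act blockwise, we have
$$\mathcal A(A_1)^{-1}L=[\,I-\mathcal GF,\,-\mathcal G\,].$$
This matrix has the right inverse $[I;-F]$, so its singular values lie in $[1/\sqrt2,\,2\sqrt\kappa]$.

The matrix $\mathcal A(A_1)$ is block bidiagonal, with diagonal block $4-A_1$. Replace that block by the inverse of $\frac14\sum_{j<\nu}(A_1/4)^j$. The resulting matrix $\widetilde{\mathcal A}$ is within $12\cdot2^{-\nu}$ of $\mathcal A(A_1)$. Substitution applies $\widetilde{\mathcal A}^{-1}$ or its transpose exactly with $O(\nu T)$ products. Call this a *sweep*.

By (1), some $\nu=O(\log\kappa)$ ensures $\|\widetilde{\mathcal A}^{-1}\mathcal A(A_1)-I\|\le1/2$. Then $\widetilde M=\widetilde{\mathcal A}^{-1}M\widetilde{\mathcal A}^{-\top}$ has spectrum in $[1/8,9\kappa]$. Since $M^{-1}=\widetilde{\mathcal A}^{-\top}\widetilde M^{-1}\widetilde{\mathcal A}^{-1}$ and $\|\widetilde{\mathcal A}^{-1}\|\le2\kappa$, Chebyshev iteration needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ sweeps.

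(3) Use sweeps with $A_1=A$, $\nu=O(\log(m\kappa/\varepsilon))$ and $T=O(\kappa\log(m\kappa/\varepsilon))$. Put $\widetilde{\mathcal G}=\widetilde{\mathcal A}^{-1}\mathcal B$. Replacing $M$ by $\widetilde{\mathcal A}(I+\widetilde{\mathcal G}\widetilde{\mathcal G}^\top)\widetilde{\mathcal A}^\top$ changes its inverse by $O(\kappa^42^{-\nu})$. Read $B$ with $m$ products. The lower triangular Toeplitz matrix $\widetilde{\mathcal G}$ is determined by its first block column, which costs $m$ sweeps. Afterwards, two sweeps apply $P^*$ to error $\varepsilon/\sqrt m$. Apply it to $x$ and to the columns of $B$.

Problem 1 needs one more product with $B^\top$. In Problem 2 we have $\|y\|\ge p/3\ge1/39$. An approximation $\tilde y$ changes the sampling law by at most $2\|y-\tilde y\|/\|y\|$ in total variation. ∎

Taking $B=0$ in part (3) computes $P_0x$ with $\widetilde O(\kappa)$ products.

### 4.2 Quantum Query Complexity

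**Theorem 3.** On $\mathsf{Hur}(\kappa)$, Problem 2 can be solved with $O(\kappa\log^3(1/\varepsilon))$ quantum queries. It requires $\Omega(\kappa)$ quantum queries, even on $\mathsf{Dis}(\kappa)$ with $m=1$ and $A$ given explicitly.

*Proof.* Let $\delta=c\varepsilon$, and choose $T$ so that $\|P^{(T)}-P^*\|\le\delta p$. Put $Y=\sqrt{8/p}\,JV$. Since $p\ge1/13$, the matrix $[L,-Y]$ has an $(O(1),0)$-block-encoding using $O(1)$ queries. Its nonzero singular values are at least $1/\kappa$.

By the Woodbury identity, the lower right block of the projector onto its kernel is
$$I-Y^\top(M+YY^\top)^{-1}Y=\big(I+V^\top P^{(T)}V/p\big)^{-1}.$$
This block has spectrum in $[1/3,1]$. Encode it, invert it, and subtract the identity. By Section 3.1, we obtain an $(O(p),O(\delta p))$-block-encoding of $V^\top P^*V$ with $O(\kappa\log^2(1/\delta))$ queries. Apply it to $\xi$ and measure. Postselection succeeds with constant probability, so $O(\log(1/\varepsilon))$ attempts suffice.

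For the lower bound, take $A=-I_2/\kappa$, $B=e_j/\kappa$ with $j\in\{1,2\}$, $V=I$, $\xi=(1,1)/\sqrt2$ and $p=\kappa/2$. Then $P^*$ is diagonal, with $(\sqrt2-1)\kappa$ in position $j$ and $\kappa/2$ in the other position. The two target laws are at distance greater than $1/6$. The standard unitary dilations of the two inputs differ by $O(1/\kappa)$. By the triangle inequality, $t$ queries separate the final states by $O(t/\kappa)$. ∎

## 5 Lower Bounds for Matrix-Free Control

We describe complex plants and regard them as real plants of twice the dimension. This preserves costs, norms, dissipativity and the resolvent bound. Transposes become conjugate transposes.

### 5.1 A Hidden Actuator

Fix integers $N\ge1$ and $q\ge2$, and put $d=qN$. Let $E$ consist of the first $N$ columns of $I_d$. Define
$$\Pi=EE^\dagger,\qquad r=\sqrt{1-1/q},\qquad D=\tfrac12\Pi+r(I-\Pi),\qquad\Delta=\sqrt{I-D^2}.$$
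For a Haar-random unitary $U$ of size $d$, let
$$G=\frac1{2q}\Delta^{-1}(I-U^\dagger D)\Delta^{-1},\qquad \Phi=q^{-2}E^\dagger(GG^\dagger)^{-1}E .$$
Cancelling a signal $Ew$ through the actuator $G$ costs $q^2w^\dagger\Phi w$. The next two lemmas say that $\Phi$ is well conditioned but hard to learn. They are proved in Appendix A.

**Lemma 4.** For every $U$, we have $\|G\|\le1$, $\|G^{-1}\|\le4q$ and $I\preceq\Phi\preceq9I$. Moreover, $\mathbb E\Phi=3I$ and $\mathbb E\|\Phi-3I\|_F^2\ge2N/e$.

**Lemma 5.** Let $d$ be sufficiently large. Let $\mathcal F$ be the transcript, including the random seed, of an algorithm making $t\le d/2$ products with $U$ or $U^\dagger$. For at most $2N^2$ fixed matrices $W_j$ of norm at most one, put $Z_j=\operatorname{Re}\operatorname{Tr}\big(W_j(\Phi-3I)\big)$. Then:

1. $\mathbb E\big\|\mathbb E[\Phi\mid\mathcal F]-3I\big\|_F^2\le64Nt/(d-t)$.
2. $\mathbb E\max_j\big|\mathbb E[Z_j\mid\mathcal F]\big|\le C\sqrt{t/d}\,\log d$.
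3. $\mathbb E\max_jZ_j^2\le C\log d$.

### 5.2 The Plant

The initial state stores $N$ vectors in a delay line, which releases them over time into a receiver. The receiver has large gain, so the optimal controller nearly cancels the signal through $G$. One initial state thus forces the controller to act on $N$ different vectors.

Put $\tau=\kappa/2$. For $k\ge1$, let $\Lambda_k$ be the lower triangular matrix indexed by $-k,\dots,k$, with diagonal entries $(2\pi ij-2)/\tau$ and all entries below the diagonal equal to $-2/\tau$. Let $\phi_k=\sqrt{2/\tau}\,(1,\dots,1)^\top$. Then
$$\Lambda_k+\Lambda_k^\dagger=-\phi_k\phi_k^\dagger-(2/\tau)I.\tag{3}$$

We use two receivers $(\Lambda',\psi)$, each with a coupling $\theta$ and a gain $\sigma$. Choose the integer $\ell$ with $\tau/8<2^\ell\le\tau/4$, and let $S_\ell$ be the lower shift of size $\ell$.

| Case | $k$ | $\Lambda'$ | $\psi$ | $\theta$ | $\sigma$ |
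|---|---|---|---|---|---|
| Dissipative | $\lfloor\tau/100\rfloor$ | $\Lambda_{5k}$ | $\phi_{5k}$ | $1$ | $\sqrt{\tau/8}$ |
| Hurwitz | $\lfloor\tau/(100\sqrt\ell)\rfloor$ | $\frac12S_\ell-\frac14I$ | $e_1$ | $\tau^{-1/2}$ | $\tau/8$ |

Set
$$\eta=10^{-6},\quad N=2k+1,\quad q=\lfloor\eta\sigma\rfloor,\quad\lambda=\theta^2q^2,\quad b=\frac{\eta\lambda}{4\tau^2}.$$
For large $\kappa$, we have $\eta^2\tau/256\le\lambda\le\eta^2\tau/8$ in both cases. The size $d=qN$ of the hidden matrix satisfies
$$d=\Theta(\kappa^{3/2})\ \text{(dissipative)},\qquad d=\Theta\big(\kappa^2/\sqrt{\log\kappa}\big)\ \text{(Hurwitz)}.\tag{4}$$

The plant is
$$\begin{aligned}\dot x_1&=(\Lambda_k\otimes I_N)x_1+bu_1,\qquad w=(\phi_k^\dagger\otimes I_N)x_1,\\ \dot x_2&=(\Lambda'\otimes I_d)x_2+\psi\otimes(\theta Ew+Gu_2).\end{aligned}\tag{5}$$
Its drift $A$ does not depend on $U$. A product with $B$ or $B^\top$ can be simulated by one product with $U^\dagger$ or $U$.

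Identify $x_1\in\mathbb C^N\otimes\mathbb C^N$ with an $N\times N$ matrix, so that $e_j\otimes v$ has $v$ in column $j$. Let $\xi_0=I_N/\sqrt N$, and let $P_{11}$ be the block of $P^*$ on $x_1$. Define the known Gramians
$$X=\int_0^\infty e^{\Lambda_k^\dagger t}e^{\Lambda_kt}\,dt,\qquad\Gamma=\int_0^\infty e^{\Lambda_k^\dagger t}\phi_k\phi_k^\dagger e^{\Lambda_kt}\,dt .$$

**Lemma 6.** For sufficiently large $\kappa$ and every $U$, the two plants belong to $\mathsf{Dis}(\kappa)$ and $\mathsf{Hur}(\kappa)$, respectively. We have $I/9\preceq\Gamma\preceq I$ and $\|P_{11}\|,\|X+3\lambda\Gamma\|\le\tau$. Furthermore,
$$\|P_{11}\xi_0-y_0-\lambda z\|\le40\eta\lambda,\quad\text{where}\quad y_0=\frac{(X+3\lambda\Gamma)^\top}{\sqrt N},\quad z=\frac{(\Phi-3I)\Gamma^\top}{\sqrt N}.\tag{6}$$

The proof is in Appendix B. In (6) and below, these matrices are state vectors, so their norm is the Frobenius norm. Lemma 4 gives $\|z\|\le6$.

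### 5.3 One Optimal Action

**Theorem 7.** There is an absolute constant $\varepsilon_0>0$ such that, for all sufficiently large $\kappa$ and all $\varepsilon\le\varepsilon_0$, Problem 1 requires $\Omega(\kappa^2/\sqrt{\log\kappa})$ classical products on $\mathsf{Hur}(\kappa)$ and $\Omega(\kappa^{3/2})$ on $\mathsf{Dis}(\kappa)$. This holds even if $A$ is given explicitly.

*Proof.* Use plant (5) with $x_0=(\xi_0,0)$. The first component of the optimal action is $-bP_{11}\xi_0$. Since $b\lambda\ge2^{-18}\eta^5$, the choice $\varepsilon_0=2^{-18}\eta^6$ ensures $\varepsilon\le\eta b\lambda$.

Repeat the algorithm a constant number of times, and select an output within $2\varepsilon$ of a majority of the outputs. Its error is at most $3\varepsilon$, except with probability $10^{-5}$. By (6), it yields an estimate $\hat z$ with $\|\hat z-z\|\le43\eta$ on that event. After projecting $\hat z$ onto the ball of radius $6$, we have
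$$\mathbb E\|\hat z-z\|^2\le(43\eta)^2+144\cdot10^{-5}<1/162 .$$

Suppose that all repetitions together use at most $d/300$ products. Lemmas 4 and 5(1) give
$$\mathbb E\big\|\Phi-\mathbb E[\Phi\mid\mathcal F]\big\|_F^2\ge\Big(\frac2e-\frac{64}{299}\Big)N\ge\frac N2 .$$
The conditional mean minimizes mean squared error, and $\Gamma\succeq I/9$. Hence $\mathbb E\|\hat z-z\|^2\ge1/162$, a contradiction. The algorithm therefore uses $\Omega(d)$ products, and (4) finishes the proof. ∎

### 5.4 One Gradient Sample

**Theorem 8.** There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$ and all $\varepsilon\le c/\log\kappa$, Problem 2 requires $\Omega(\kappa^2/\log^{5/2}\kappa)$ classical products on $\mathsf{Hur}(\kappa)$ and $\Omega(\kappa^{3/2}/\log^2\kappa)$ on $\mathsf{Dis}(\kappa)$. This holds even if $A$ is given explicitly.

*Proof.* We arrange that a true sample predicts the sign of a coordinate of $z$.

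**The instance.** The space of $x_1$ has real dimension $N'=2N^2$. It has a real orthonormal basis $a_j=R_j/\sqrt N$ in which every $R_j$ is unitary: take the $N^2$ clock-and-shift matrices and their multiples by $i$.

Append $N'$ uncontrolled, decoupled real states with drift $-I/\tau$ and standard basis $(f_j)$. The plant stays in its class, and $P^*=(\tau/2)I$ on the new states. Let $V$ have columns $(f_j+sa_j)/\sqrt2$, indexed by $j\le N'$ and $s=\pm1$. Choose $p=\tau$, and choose $\xi$ so that
$$V\xi=\frac1{\sqrt2}\Big(\xi_0+\frac1{\sqrt{N'}}\sum_jf_j\Big).$$

Write $y_1=P_{11}\xi_0$. Then $\|y\|^2=(\tau^2/4+\|y_1\|^2)/2\ge p^2/8$, so the promise holds. With real inner products, the target law is
$$\Pr(j,s)=\frac{\big(\tau/(2\sqrt{N'})+s\langle a_j,y_1\rangle\big)^2}{2(\tau^2/4+\|y_1\|^2)} .$$

**The score of a true sample.** Give the outcome $(j,s)$ the score $sZ_j$, where
$$Z_j=N\langle a_j,z\rangle=\operatorname{Re}\operatorname{Tr}\big(\Gamma^\top R_j^\dagger(\Phi-3I)\big).$$
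Lemma 5 applies to these variables. For fixed $U$, the mean score under the target law is
$$\frac{\gamma\,\langle z,y_1\rangle}{\sqrt2\,\tau},\qquad\text{where }\gamma=\frac{\tau^2}{\tau^2/4+\|y_1\|^2}\in\Big[\frac45,4\Big].$$

Lemmas 4 and 6 give $\mathbb E\|z\|^2\ge2/(81e)\ge1/111$. The quantity $\langle z,y_0\rangle$ is $\tau/N$ times a variable of the form in Lemma 5. Thus $\mathbb E|\langle z,y_0\rangle|=O(\tau\sqrt{\log d}/N)=o(\lambda)$. By (6),
$$\mathbb E\big[\gamma\langle z,y_1\rangle\big]\ge\frac45\cdot\frac{\lambda}{111}-4\cdot6\cdot40\eta\lambda-o(\lambda)\ge\frac\lambda{200}.$$
Since $\lambda\ge\eta^2\tau/256$, a true sample has expected score at least an absolute constant $c_1>0$.

**The score of the algorithm.** Suppose it uses $t\le d/2$ products, since otherwise we are done. Its output is determined by $\mathcal F$. By Lemma 5(2), its expected score is at most $C\sqrt{t/d}\log d$.

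For each $U$, couple its output with a true sample so that they differ with probability at most $\varepsilon$. By Cauchy–Schwarz and Lemma 5(3), the expected scores differ by at most $2\sqrt{C\varepsilon\log d}$. As $d\le\kappa^2$, this is at most $c_1/2$ when $c$ is small enough. Hence $t=\Omega(d/\log^2d)$, and (4) applies. ∎

## 6 Conclusion and Future Work

For gradient sampling in LQR, a quantum computer needs fewer calls to the plant than any matrix-free classical algorithm, although each classical call returns a whole vector. Up to logarithms, the gap between the worst-case complexities is quadratic for Hurwitz plants and has exponent $3/2$ for dissipative plants.

**Limitations and Future Work.** Our bounds concern queries, not gates, and the constants are far from practical. The hard input matrices contain a dense block, so the results concern block-encoding access and not the sparse oracles of the end-to-end theorem in [1]. We claim no quantum advantage for writing down the whole action or gain. On $\mathsf{Lya}(\kappa)$ with $A$ also hidden, we locate the classical exponent only between $3/2$ and $2$. It remains open whether estimating the optimal cost itself admits a similar separation.

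# Appendices

## A The hidden actuator

We use two published inequalities.

- For real martingale differences $Y_t$ and $\mu\ge2$, we have $\|\sum_tY_t\|_{L^\mu}^2\le(\mu-1)\sum_t\|Y_t\|_{L^\mu}^2$ [16].
- If a real function $f$ on the $N\times N$ unitary group is $\alpha$-Lipschitz in Frobenius norm, then $\Pr(|f-\mathbb Ef|\ge x)\le2e^{-cNx^2/\alpha^2}$ under Haar measure [17].

### A.1 Proof of Lemma 4

**Deterministic bounds.** Put $R=(I-DU)^{-1}$ and $Y=\Delta R\Delta$. Since $\|\Delta^{-1}\|^2=q$, we have $\|G\|\le1$. Also $(G^\dagger)^{-1}=2qY$.

Unitarity of $U$ gives $R\Delta^2R^\dagger=R+R^\dagger-I$. Therefore
$$YY^\dagger=Y+Y^\dagger-\Delta^2,\qquad(Y-I)(Y-I)^\dagger=D^2 .$$
The second identity implies $\|Y\|\le2$ and $\|E^\dagger Y-E^\dagger\|=1/2$. Hence $\|G^{-1}\|\le4q$, and $\Phi=4E^\dagger YY^\dagger E$ lies between $I$ and $9I$. With $H=E^\dagger RE$, the first identity gives
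$$\Phi-3I=3\big((H-I)+(H-I)^\dagger\big).\tag{7}$$

**Moments.** If $U$ is replaced by $\zeta U$, then $H-I$ is analytic for $|\zeta|\le1$ and vanishes at $\zeta=0$. Haar measure is invariant under phases, so $\mathbb E(H-I)=0$ and $\mathbb E\operatorname{Tr}[(H-I)^2]=0$. Thus
$$\mathbb E\Phi=3I,\qquad\mathbb E\|\Phi-3I\|_F^2=18\,\mathbb E\|H-I\|_F^2 .$$

Split $U$ into blocks according to $\Pi$ and $\Pi^\perp=I-\Pi$. Taking a Schur complement gives
$$H=(I-\Sigma/2)^{-1},\qquad\Sigma=U_{00}+rU_{01}(I-rU_{11})^{-1}U_{10}.$$
By (7) and $\Phi\succeq I$, all singular values of $H$ are at least $2/3$. Since $H-I=\Sigma H/2$, we get $\|H-I\|_F\ge\|\Sigma\|_F/3$.

The matrix $\Sigma$ is also a Schur complement in $U(\Pi-r\Pi^\perp)+\Pi^\perp$. Hence
$$|\det\Sigma|\,|\det(I-rU_{11})|=|\det(\Pi-r\Pi^\perp+U^\dagger\Pi^\perp)| .$$
Take logarithms and average over the phase of $U$. By Jensen's formula, the second factor on the left contributes zero, and the right side contributes at least $(d-N)\log r$. The arithmetic–geometric mean inequality and convexity now give
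$$\mathbb E\|\Sigma\|_F^2\ge N\exp\Big(\frac2N\mathbb E\log|\det\Sigma|\Big)\ge N(1-1/q)^{q-1}\ge N/e .$$
Combining these estimates proves the lemma. ∎

### A.2 Proof of Lemma 5

**The known part of $U$.** Fix the random seed. We may assume that every query reveals a new direction, since giving extra information only increases the left sides of (1) and (2) in the lemma.

After $t$ queries, the algorithm knows a partial isometry $U_t$ of rank $t$ that agrees with $U$ on $(\ker U_t)^\perp$. By induction and Haar invariance, $U-U_t$ is conditionally uniform among isometries from $\ker U_t$ onto $\ker U_t^\dagger$. The next query gives
$$U_{t+1}=U_t+gv^\dagger,\qquad v\in\ker U_t,\quad g\in\ker U_t^\dagger,\quad\|v\|=\|g\|=1 .$$
For a product with $U$, the algorithm chooses $v$, and $g$ is uniform. For a product with $U^\dagger$, the roles are exchanged. When the algorithm stops, continue with arbitrary queries until $U_d=U$.

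**A contraction.** Let $R=(I-DU_t)^{-1}$. Let $\mathcal P$ and $\mathcal Q$ project onto $\ker U_t$ and $\ker U_t^\dagger$. We claim that
$$\left\|\begin{pmatrix}\Delta R\Delta-I&\Delta RD\mathcal Q\\ \mathcal PR\Delta&\mathcal PRD\mathcal Q\end{pmatrix}\right\|\le1.\tag{8}$$
Take any $a\in\mathbb C^d$ and $a'\in\ker U_t^\dagger$. Put
$$x=R(\Delta a+Da'),\qquad w=U_tx+a',\qquad o=\Delta w-Da .$$
Then $x=Dw+\Delta a$, so $\|x\|^2+\|o\|^2=\|w\|^2+\|a\|^2$. We also have $\|w\|^2=\|x\|^2-\|\mathcal Px\|^2+\|a'\|^2$ and $\Delta x-a=Do$. Together these give
$$\|\Delta x-a\|^2+\|\mathcal Px\|^2\le\|a\|^2+\|a'\|^2,$$
which is (8).

**The martingale.** Put $h_t=E^\dagger\Delta(I-DU_t)^{-1}\Delta E$. The Sherman–Morrison formula gives
$$h_{t+1}-h_t=\frac{\beta\gamma^\dagger}{1-\zeta},\qquad\beta=E^\dagger\Delta RDg,\quad\gamma^\dagger=v^\dagger R\Delta E,\quad\zeta=v^\dagger RDg .$$
Here $|\zeta|<1$, because $I-D(U_t+\omega gv^\dagger)$ is invertible for all $|\omega|\le1$. By (8), both $\|\beta\|^2$ and $\|\gamma\|^2$ are at most $1-|\zeta|^2$.

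Changing the phase of the revealed vector multiplies $\beta\gamma^\dagger$ and $\zeta$ by the same phase. For uniform $\varphi$, the variable $e^{i\varphi}/(1-e^{i\varphi}\zeta)$ has mean zero and mean squared modulus $1/(1-|\zeta|^2)$. Thus $h_t$ is a martingale.

Write $\mathbb E_t$ for expectation given the first $t$ queries. For a product with $U$, the vector $\gamma$ is fixed, and $g\mapsto\beta$ is a contraction into $\mathbb C^N$. If $\gamma=0$, the increment vanishes. Otherwise, for $\|W\|\le1$,
$$\begin{aligned}\mathbb E_t\|h_{t+1}-h_t\|_F^2&\le\mathbb E_t\|\beta\|^2\le\frac N{d-t},\\ \mathbb E_t\big|\operatorname{Tr}W(h_{t+1}-h_t)\big|^2&\le\mathbb E_t\frac{|\gamma^\dagger W\beta|^2}{\|\gamma\|^2}\le\frac1{d-t}.\end{aligned}\tag{9}$$
For a product with $U^\dagger$, exchanging $\beta$ and $\gamma$ gives the same final bounds.

Since $h_0=\frac34I$ and $h_d=\frac34H$, equation (7) gives
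$$\mathbb E_t\Phi-3I=4\big((h_t-h_0)+(h_t-h_0)^\dagger\big).\tag{10}$$
Summing the first bound in (9) proves part (1).

**Part (2).** By (10), the increments of $\mathbb E_tZ_j$ are $4\operatorname{Re}\operatorname{Tr}\big((W_j+W_j^\dagger)(h_{t+1}-h_t)\big)$. By (8), each is bounded in modulus by
$$\frac{8|\langle\alpha,u\rangle|}{1-|\langle\alpha',u\rangle|}.$$
Here $u$ is the revealed uniform unit vector, in complex dimension $d'\ge d/2$. The vectors $\alpha,\alpha'$ have norm at most one and are fixed before the query.

A squared coordinate modulus $|u_1|^2$ has law $\operatorname{Beta}(1,d'-1)$. For $\mu=\lceil\log d\rceil$ and large $d$, it follows that
$$\mathbb E|u_1|^{2\mu}\le(\mu/d')^\mu,\qquad\mathbb E(1-|u_1|^2)^{-2\mu}=\frac{d'-1}{d'-1-2\mu}\le2 .$$
Use $1/(1-x)\le2/(1-x^2)$ and Cauchy–Schwarz. Each increment then has $L^\mu$ norm $O(\sqrt{\mu/d})$. The martingale inequality gives $\|\mathbb E_tZ_j\|_{L^\mu}=O(\mu\sqrt{t/d})$. Taking a maximum over $j$ costs a factor of at most $(2N^2)^{1/\mu}=O(1)$.

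**Part (3).** Sum the second bound in (9) over all $d$ steps, with $W=I$. This gives $\mathbb E|\operatorname{Tr}(\Phi-3I)|^2=O(\log d)$.

For every unitary $\Omega$ of size $N$, the matrix $\Omega\oplus I$ commutes with $D$. We may therefore replace $\Phi$ by $\Omega\Phi\Omega^\dagger$, with $\Omega$ an independent Haar unitary, without changing its law. Given $\Phi$, each $Z_j$ is a $12\sqrt N$-Lipschitz function of $\Omega$, and its mean has modulus at most $|\operatorname{Tr}(\Phi-3I)|$. Concentration and a union bound give $\mathbb E\max_jZ_j^2=O(\log d)$. ∎

## B Proof of Lemma 6

### B.1 The delay line

Write $\Lambda=\Lambda_k$ and $\phi=\phi_k$. From the entries, $\|\Lambda\|\le13k/\tau$ and $\|\phi\|^2\le6k/\tau$. By (3), $X\preceq(\tau/2)I$.

**Output energy.** Put $f(t)=e^{t/\tau}\phi^\dagger e^{\Lambda t}v$. The matrix $\Lambda+I/\tau$ has the distinct eigenvalues $(2\pi ij-1)/\tau$, so $f(t+\tau)=f(t)/e$. By (3), $\int_0^\infty|f|^2=\|v\|^2$. Therefore
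$$\|v\|^2\ge v^\dagger\Gamma v\ge e^{-2}\int_0^\tau|f|^2=e^{-2}(1-e^{-2})\|v\|^2\ge\|v\|^2/9 .$$

**Bandwidth.** Let $\omega_0=26k/\tau$. For $|\omega|\ge\omega_0$, we have $\|(i\omega-\Lambda)^{-1}\|\le2/|\omega|$. Hence
$$\frac1{2\pi}\int_{|\omega|>\omega_0}\|\phi^\dagger(i\omega-\Lambda)^{-1}\|^2d\omega\le\frac{4\|\phi\|^2}{\pi\omega_0}\le\frac13.\tag{11}$$

**Gain.** Let $v=(s-\Lambda)^{-1}\phi$ with $\operatorname{Re}s\ge0$. Equation (3) gives
$$2(\operatorname{Re}s+1/\tau)\|v\|^2=1-|1-\phi^\dagger v|^2.\tag{12}$$
Thus $\|v\|^2\le\tau/2$. The same argument for $\Lambda^\dagger$ gives $\|\phi^\dagger(s-\Lambda)^{-1}\|^2\le\tau/2$.

By (3) and the matrix determinant lemma,
$$1-\phi^\dagger v=\frac{\det(s+2/\tau+\Lambda^\dagger)}{\det(s-\Lambda)}=\prod_{j=-k}^k\frac{\tau s-2\pi ij}{\tau s-2\pi ij+2}.$$
Take $s=i\omega$ with $|\omega|\le2\pi k/\tau$. Every factor has modulus at most one, and some factor has squared modulus at most $\pi^2/(\pi^2+4)<3/4$. Equation (12) then gives
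$$\|(i\omega-\Lambda_k)^{-1}\phi_k\|^2\ge\tau/8\qquad(|\omega|\le2\pi k/\tau).\tag{13}$$

### B.2 The two receivers

In both cases $\|B\|\le\max(b,\|\psi\|\|G\|)\le1$. We verify the remaining class conditions, together with
$$\|(i\omega-\Lambda')^{-1}\psi\|\ge\sigma\qquad(|\omega|\le\omega_0).\tag{14}$$

**Dissipative case.** Since $\omega_0\le10\pi k/\tau$, inequality (14) is (13) with $5k$ in place of $k$. The diagonal blocks of $A$ have norm at most $65k/\tau$. The coupling has norm at most $\|\phi_{5k}\|\|\phi_k\|\le14k/\tau$. Thus $\|A\|\le1$. By (3),
$$2\operatorname{Re}(x^\dagger Ax)=-\frac2\tau\|x\|^2-\big\|Ew-(\psi^\dagger\otimes I)x_2\big\|^2 ,$$
so the plant belongs to $\mathsf{Dis}(\kappa)$.

**Hurwitz case.** Here $\|A\|\le3/4+\theta\|\phi_k\|\le1$. For $\operatorname{Re}s\ge0$, the finite Neumann series gives $\|(s-\Lambda')^{-1}\|\le4\sum_{j<\ell}2^j\le\tau$. Both diagonal blocks of $(s-A)^{-1}$ therefore have norm at most $\tau$. Its off-diagonal block has norm at most $\tau\theta\sqrt{\tau/2}\le\tau$. So the plant belongs to $\mathsf{Hur}(\kappa)$.

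The last coordinate of $(i\omega-\Lambda')^{-1}e_1$ has modulus $2^{\ell+1}(1+16\omega^2)^{-\ell/2}$. For $|\omega|\le\omega_0\le0.26/\sqrt\ell$, this is at least $2^{\ell+1}e^{-8\ell\omega^2}\ge2^\ell\ge\sigma$. This proves (14).

### B.3 The optimal cost

Let $P_{11}^0$ denote $P_{11}$ for the same plant with $b=0$. Put
$$\widehat P=X\otimes I+\lambda\,\Gamma\otimes\Phi .$$
Then $\widehat P\xi_0=y_0+\lambda z$. Both $\|\widehat P\|$ and $\|X+3\lambda\Gamma\|$ are at most $\tau/2+9\lambda\le\tau$.

**Upper bound.** Starting from $x_2(0)=0$, the control $u_1=0$, $u_2=-\theta G^{-1}Ew$ keeps $x_2$ at zero. Its cost is the quadratic form of $\widehat P$. Hence $P_{11}\preceq P_{11}^0\preceq\widehat P$. When $b=0$, the cost of $x_1$ cannot be changed, so $P_{11}^0\succeq X\otimes I$. Therefore
$$0\preceq\widehat P-P_{11}^0\preceq9\lambda I.\tag{15}$$

**Lower bound for $b=0$.** Start from $(\xi_0,0)$, and let hats on signals denote Fourier transforms. By Plancherel's theorem and (14), every square-integrable control satisfies
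$$\begin{aligned}\|u_2\|_{L^2}^2+\|x_2\|_{L^2}^2&\ge\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\big(\|\hat u_2\|^2+\sigma^2\|\theta E\hat w+G\hat u_2\|^2\big)\,d\omega\\ &\ge\frac{\theta^2}{2\pi}\int_{-\omega_0}^{\omega_0}\hat w^\dagger E^\dagger(GG^\dagger+\sigma^{-2}I)^{-1}E\hat w\,d\omega\\ &\ge(1-16\eta^2)\frac\lambda{2\pi}\int_{-\omega_0}^{\omega_0}\hat w^\dagger\Phi\hat w\,d\omega .\end{aligned}$$
The second line minimizes over $\hat u_2$ at each frequency. The third uses $\sigma^{-2}I\preceq16\eta^2GG^\dagger$, which follows from $q\le\eta\sigma$ and $\|G^{-1}\|\le4q$.

We have $\|\hat w(\omega)\|^2=\|\phi^\dagger(i\omega-\Lambda)^{-1}\|^2/N$. The total energy of $w$ is at most one. By (11), at most $1/(3N)$ of it lies outside the band. Hence
$$\xi_0^\dagger(\widehat P-P_{11}^0)\xi_0\le9\lambda\Big(16\eta^2+\frac1{3N}\Big).$$
A positive semidefinite matrix $Y$ satisfies $\|Yv\|^2\le\|Y\|\,v^\dagger Yv$. Together with (15), this gives, for large $\kappa$,
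$$\|(\widehat P-P_{11}^0)\xi_0\|\le9\lambda\sqrt{16\eta^2+1/(3N)}\le37\eta\lambda.\tag{16}$$

**Restoring $b$.** Take an optimal control for plant (5) and set $u_1$ to zero. By the resolvent bound, the state trajectory changes by at most $\kappa b\|u_1\|_{L^2}$ in $L^2$. Thus $P_{11}^0\preceq(1+\kappa b)^2P_{11}$, and
$$0\preceq P_{11}^0-P_{11}\preceq2\kappa b\,P_{11}^0\preceq4\tau^2b\,I=\eta\lambda I .$$
Combining this with (16) proves (6). ∎
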